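# From Clustering to Perpetual Drift: A Third-Eigenvalue Threshold for Convergence of Nonlinear Consensus on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a spectral condition under which every trajectory of the nonlinear consensus dynamics $\dot x=D^{-1}As(x)-x$ has a limit. The graph is finite, undirected and connected. The signal $s$ is only assumed non-decreasing and $K$-Lipschitz, so equilibria may form continua. We prove that every trajectory converges to a single equilibrium if $K\lambda_{N-2}<1$, where $\lambda_{N-2}$ is the third-largest eigenvalue of $D^{-1}A$. This condition reaches one eigenvalue past the known synchronization threshold, into the regime where clusters exist. The proof replaces linearization by a winding-number argument on the running extrema of a trajectory. For $C^1$ signals with positive derivative, we also show that limit sets have topological dimension at most $k-2$ when at most $k\ge2$ eigenvalues satisfy $K\lambda\ge1$. Both results are optimal over the class of all graphs. For any $K>1$ and $k\ge3$, every non-empty compact connected subset of $\mathbb R^{k-2}$ is, up to an affine embedding, a limit set for a smooth signal on a graph with exactly $k$ such eigenvalues and with $K\lambda_{N-2}$ arbitrarily close to one. The case $K\lambda_{N-2}=1$ is left open.

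## I. Introduction

Before asking which opinions a group of agents settles on, one must know that it settles at all. For linear consensus on a connected graph, this follows from the spectral theorem. The question is harder when agents see their neighbors through a nonlinear signal, as in the model of Couthures et al. [1], [2], where the signal is any non-decreasing $K$-Lipschitz function.

For this model, it is shown in [1], extending the sigmoidal case of [3], that all equilibria are synchronized when $K\lambda_{N-1}<1$. Here $\lambda_{N-1}$ is the second-largest eigenvalue of the normalized adjacency matrix. Past this threshold, clustered equilibria can appear, and recent community-detection algorithms read a partition of the graph from the steady state [4], [5]. Since equilibria need not be isolated, a trajectory could approach the set of equilibria and still drift along it forever.

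Earlier work offers three ways to address this possibility. The first uses an *energy function* [6], [7], which gives convergence when the set of equilibria is totally disconnected. The second uses *monotonicity*, which gives convergence of generic trajectories of smooth irreducible cooperative systems [8], and of all bounded trajectories when the coupling is tridiagonal [9]. The third uses *regularity*. It covers analytic nonlinearities through the Łojasiewicz inequality [10], [11], piecewise linear ones [12], and differentiable systems whose linearizations have at most one neutral direction [13], [14]. None of these results covers all trajectories for the signals of [1], which may have infinitely many corners and flat pieces.

We ask whether the gain and the spectrum alone can guarantee convergence, as they guarantee synchronization. The answer is given by the next eigenvalue. Our main contributions are:

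- *Threshold for Convergence:* If $K\lambda_{N-2}<1$, then every trajectory converges, for every non-decreasing $K$-Lipschitz signal (Theorem 1).
- *Dimension of Limit Sets:* If the signal is moreover $C^1$ with positive derivative, and at most $k\ge2$ eigenvalues satisfy $K\lambda\ge1$, then every limit set has dimension at most $k-2$ (Theorem 2).
- *Sharpness over the Class of Graphs:* For every $K>1$, the constant $1$ in Theorem 1 cannot be increased, $\lambda_{N-2}$ cannot be replaced by $\lambda_{N-3}$, and the bound $k-2$ is attained (Theorem 3).

That smooth gradient-like systems can fail to converge is classical [15], [16]. The purpose of Theorem 3 is to place this failure at the spectral threshold, on an unweighted graph with one common signal.

Section II fixes the model, and Section III develops the tools that hold at every gain. Section IV proves the convergence threshold, Section V bounds the dimension of limit sets, and Section VI proves sharpness. Section VII concludes.

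**Notation.** Inequalities between vectors, maxima, minima and scalar functions are understood componentwise. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. Two vectors $p,q$ are *comparable* if $p\le q$ or $q\le p$, and a set is *totally ordered* if any two of its points are comparable. The all-ones vector is $\mathbf 1$, and $\mathbf 1_{\mathcal I}$ is the indicator vector of $\mathcal I$. The principal argument on $\mathbb C\setminus(-\infty,0]$ is denoted by $\operatorname{Arg}$.

## II. A Framework for Convergence under Nonlinear Interactions

### A. Graph Structure and Spectrum

*Standing Assumption 1:* The graph $\mathcal G$ is **undirected, connected and simple**, with $N\ge3$ vertices.

Let $A$ be its adjacency matrix, $D=\operatorname{diag}(d_1,\dots,d_N)$ its degree matrix, and $P=D^{-1}A$. We use the inner product $\langle u,w\rangle=u^\top Dw$ and its norm $\|\cdot\|$. The matrix $P$ is non-negative and self-adjoint, with $P\mathbf 1=\mathbf 1$ and eigenvalues
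$$-1\le\lambda_1\le\dots\le\lambda_{N-2}\le\lambda_{N-1}<\lambda_N=1 .$$

### B. Signal Function and Collective Dynamics

*Standing Assumption 2:* The signal $s:[-1,1]\to[-1,1]$ is **non-decreasing** and **$K$-Lipschitz**, with $K>0$.

The state evolves in the forward invariant cube $\mathcal X=[-1,1]^N$ [2] according to
$$\dot x=Ps(x)-x=:f(x).\tag{1}$$
The *limit set* $\omega$ of a trajectory is the set of its cluster points as $t\to\infty$. It is non-empty, compact and connected, and the trajectory converges exactly when $\omega$ is a point.

We call an eigenvalue *supercritical* if $K\lambda_i\ge1$, and we count eigenvalues with multiplicity. The supercritical eigenvalues are those whose eigenspaces make the following symmetric bilinear form non-negative:
$$B(u,w)=\langle u,Pw\rangle-\tfrac1K\langle u,w\rangle .$$

## III. Qualitative Behavior: Energy and Order

No spectral condition is used in this section.

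### A. Dissipation and a Convergence Criterion

We use the energy of [6], [7], written so that $s$ need not be invertible:
$$H(x)=\sum_{i=1}^N d_i\Big(x_is(x_i)-\int_0^{x_i}s(r)\,dr\Big)-\tfrac12\langle s(x),Ps(x)\rangle .$$

*Lemma 1 (Energy Increments):* Let $x,x'\in\mathcal X$ and $u=s(x')-s(x)$. Then
$$H(x')-H(x)=-\langle f(x),u\rangle-\tfrac12\langle u,Pu\rangle+R,\qquad \tfrac1{2K}\|u\|^2\le R\le\langle x'-x,u\rangle .\tag{2}$$

*Proof:* Expanding $H$ gives the identity with
$$R=\sum_i d_i\int_{x_i}^{x_i'}\big(s(x_i')-s(r)\big)\,dr .$$
Suppose $x_i\le x_i'$. The integrand lies between $(u_i-K(r-x_i))^+$ and $u_i$, and $x_i'-x_i\ge u_i/K$. The integral therefore lies between $u_i^2/(2K)$ and $(x_i'-x_i)u_i$. The case $x_i'\le x_i$ is symmetric. ∎

We record two consequences. The lower bound on $R$ gives
$$H(x')\ge H(x)-\langle f(x),u\rangle-\tfrac12B(u,u).\tag{3}$$
Next, along a Lipschitz path $\xi(t)$ in $\mathcal X$, both $s(\xi)$ and $H(\xi)$ are Lipschitz. The last two terms of the identity in (2) are of second order in the time step, so
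$$\tfrac{d}{dt}H(\xi)=-\big\langle f(\xi),\tfrac{d}{dt}s(\xi)\big\rangle\quad\text{for almost every }t.\tag{4}$$

The second part of the next lemma is the finite-length argument of Łojasiewicz [10].

*Lemma 2:* Every trajectory of (1) has the following properties.

i) $H(x(t))$ is non-increasing with a limit $H_\infty$, and $\dot x(t)\to0$. Hence $\omega$ consists of equilibria, and $H=H_\infty$ on $\omega$.

ii) Suppose that $q\in\omega$ and $c>0$ satisfy
$$H(x)\le H_\infty+c\|f(x)\|^2\quad\text{for all }x\in\mathcal X\text{ near }q.\tag{5}$$
Then $x(t)\to q$.

*Proof:* i) Put $y=s(x)$. For almost every $t$ we have $\dot y_i=m_i\dot x_i$ with $m_i\in[0,K]$, so $\|\dot y\|^2\le K\langle\dot x,\dot y\rangle$. By (4),
$$\dot H=-\langle\dot x,\dot y\rangle\le-\|\dot y\|^2/K .$$
Since $\ddot x=P\dot y-\dot x$ and $\|P\|=1$,
$$\tfrac d{dt}\|\dot x\|^2=2\langle\dot x,P\dot y\rangle-2\|\dot x\|^2\le\|\dot y\|^2-\|\dot x\|^2 .$$
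Thus the bounded function $V=H(x)+\|\dot x\|^2/K$ satisfies $\dot V\le-\|\dot x\|^2/K$. It follows that $\dot x$ is square integrable. Being Lipschitz, it tends to zero.

ii) By i), $V-H_\infty$ is non-negative and tends to zero. If it vanishes at some time, then $\dot x=0$ at that time and the trajectory is stationary.

Otherwise, let (5) hold on the ball of radius $r$ around $q$, and put $c'=2K\sqrt{c+1/K}$. While the trajectory is in this ball, $V-H_\infty\le(c+1/K)\|\dot x\|^2$, so
$$\|\dot x\|\le-c'\tfrac d{dt}\sqrt{V-H_\infty}.$$
Since $q\in\omega$, there is a time $t_0$ with $\|x(t_0)-q\|+c'\sqrt{V(t_0)-H_\infty}<r$. After $t_0$ the trajectory cannot leave the ball, and it has finite length. It therefore converges, necessarily to $q$. ∎

### B. Bounding the Energy of Running Extrema

To verify (5), we need many states of low energy. We obtain them by assigning to each agent its own extreme value over a time window. For $a,b\ge0$, define
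$$X(a,b)=\begin{cases}\max_{t\in[a,b]}x(t)&\text{if }a\le b,\\ \min_{t\in[b,a]}x(t)&\text{if }a\ge b.\end{cases}$$
This is a Lipschitz map into $\mathcal X$, and its diagonal is the trajectory.

*Lemma 3 (Running Extrema):* For all $a,b\ge0$,
$$H(X(a,b))\le H\big(x(\min(a,b))\big).\tag{6}$$
Moreover, $f(X(a,b))\ge\min_{[a,b]}\dot x$ if $a\le b$, and $f(X(a,b))\le\max_{[b,a]}\dot x$ if $a\ge b$.

*Proof:* We treat maxima. The proof for minima reverses the order and again starts from the left end of the window. Because $P\ge0$ and $s$ is non-decreasing,
$$\xi\ge x(t)\ \text{ and }\ \xi_i=x_i(t)\quad\Longrightarrow\quad f_i(\xi)\ge\dot x_i(t).\tag{7}$$
Taking $\xi=X(a,b)$ and a time $t$ at which $x_i$ is maximal gives the bound on $f_i$.

For (6), let $\xi(t)=X(a,t)$, and take $t>a$ at which $s(\xi)$ is differentiable. If $\xi_i(t)>x_i(t)$, then $\xi_i$ is locally constant. If $\xi_i(t)=x_i(t)$, then $\dot x_i(t)\ge0$, so $f_i(\xi(t))\ge0$ by (7). In both cases $f_i(\xi)\frac d{dt}s(\xi_i)\ge0$, since $s(\xi_i)$ is non-decreasing. By (4), $H(\xi(t))$ is non-increasing. ∎

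### C. Excluding Ordered Pieces of a Limit Set

In a strongly monotone system, distinct points of a limit set are never comparable [8]. Flat pieces of $s$ destroy strong monotonicity, so we prove a weaker statement that holds without it.

*Proposition 1:* If $\omega$ is not a point, then no non-empty relatively open subset of $\omega$ is totally ordered.

*Proof:* Suppose that $\mathcal U\subset\mathbb R^N$ is open and that $\omega\cap\mathcal U$ is non-empty and totally ordered. In a compact connected metric space with more than one point, every non-empty open set contains a compact connected set with more than one point [17, Ch. V]. Let $\Gamma\subset\omega\cap\mathcal U$ be such a set.

The function $\ell(x)=\langle\mathbf 1,x\rangle$ is injective on $\omega\cap\mathcal U$. Hence $\Gamma=\gamma([\theta_0,\theta_1])$, where $\theta_0<\theta_1$, the path $\gamma$ is continuous and non-decreasing, and $\ell(\gamma(\theta))=\theta$. After shrinking the interval at most $N$ times, each function $s\circ\gamma_i$ is either constant or strictly increasing.

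Let $\mathcal T$ be the set of agents of the second kind, and let $\mathcal T'$ be the set of their neighbors outside $\mathcal T$. Since $\gamma=Ps(\gamma)$, the set $\mathcal T$ is non-empty and $\gamma_j$ is strictly increasing for all $j\in\mathcal T\cup\mathcal T'$. For $j\in\mathcal T'$, the signal is therefore constant on the non-empty open interval $I_j=(\gamma_j(\theta_0),\gamma_j(\theta_1))$.

Fix $\theta_0<\theta_-<\theta_*<\theta_+<\theta_1$. Choose an open neighborhood $\mathcal W$ of $\gamma([\theta_-,\theta_+])$ such that
$$\overline{\mathcal W}\subset\{x\in\mathcal U:\ \theta_0<\ell(x)<\theta_1,\ \ x_j\in I_j\text{ for all }j\in\mathcal T'\}.$$
Then $\gamma(\theta_0)\notin\overline{\mathcal W}$, and $\omega\cap\overline{\mathcal W}\subset\Gamma$ by injectivity of $\ell$. While $x(t)\in\overline{\mathcal W}$, the agents of $\mathcal T'$ send constant signals. During that time, the subvector $x_{\mathcal T}$ solves an autonomous cooperative Lipschitz system, of which every $\gamma_{\mathcal T}(\theta)$ is an equilibrium.

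Take $t_n\to\infty$ with $x(t_n)\to\gamma(\theta_*)$. For large $n$, we have $x(t_n)\in\mathcal W$, and the inequalities
$$\gamma_{\mathcal T}(\theta_-)\le x_{\mathcal T}(t)\le\gamma_{\mathcal T}(\theta_+)\tag{8}$$
hold at $t=t_n$. Since $\gamma(\theta_0)\in\omega$, there is a first time $t_n'>t_n$ at which the trajectory reaches $\partial\mathcal W$. By the Kamke–Müller comparison principle [8], (8) still holds at $t_n'$.

A cluster point of $x(t_n')$ lies in $\omega\cap\partial\mathcal W$, so it equals some $\gamma(\theta)$. By (8), $\theta\in[\theta_-,\theta_+]$. This places the point in the open set $\mathcal W$, a contradiction. ∎

## IV. A Third-Eigenvalue Threshold for Convergence

*Theorem 1 (Threshold for Convergence):* Under Standing Assumptions 1 and 2, if $K\lambda_{N-2}<1$, then every trajectory of (1) converges to an equilibrium.

The proof opposes Proposition 1 to a second statement, which says that a limit set cannot contain three pairwise incomparable points. We first set up the planar geometry needed for it.

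Throughout the proof, $\delta:=1/K-\lambda_{N-2}>0$. Let $v$ be an eigenvector for $\lambda_{N-1}$, and define the real-linear map
$$\zeta(u)=\langle\mathbf 1,u\rangle+\mathrm i\,\langle v,u\rangle\in\mathbb C .$$
By the spectral theorem,
$$\zeta(u)=0\quad\Longrightarrow\quad B(u,u)\le-\delta\|u\|^2.\tag{9}$$
Inserting (9) into (3) and completing the square, we obtain, for $x,x'\in\mathcal X$,
$$\zeta(s(x))=\zeta(s(x'))\quad\Longrightarrow\quad H(x)\le H(x')+\tfrac1{2\delta}\|f(x)\|^2.\tag{10}$$
To establish (5), it is thus enough to cover a disc around $\zeta(s(q))$ by projections of states whose energy is at most slightly above $H_\infty$.

If $u^+\ne0$, then $\zeta(u^+)$ has positive real part. We may therefore define the open set
$$\mathcal O=\{u\in\mathbb R^N:\ u^+\ne0,\ \ \zeta(u)/\zeta(u^+)\notin(-\infty,0]\}.$$
On $\mathcal O$, the number $\zeta(u)$ is non-zero and has the continuous argument
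$$\vartheta(u)=\operatorname{Arg}\zeta(u^+)+\operatorname{Arg}\big(\zeta(u)/\zeta(u^+)\big).$$

*Lemma 4:* Assume $K\lambda_{N-2}<1$. Let $q$ be an equilibrium, let $\xi\in\mathcal X$ satisfy $H(\xi)\le H(q)$, and put $u=s(\xi)-s(q)$.

i) If $f(\xi)\ge0$ and $u^+\ne0$, then $u\in\mathcal O$.

ii) If $f(\xi)\le0$ and $u^-\ne0$, then $-u\in\mathcal O$.

*Proof:* i) Applying (3) at $q$ gives $B(u,u)\ge0$. Next, $Pu=\xi-q+f(\xi)\ge\xi-q$. Wherever $u_i>0$, we have $\xi_i-q_i\ge u_i/K$, and hence $(Pu)_i\ge u_i/K$. It follows that
$$B(u^+,u)\ge0,\qquad B(u^+,u^+)=B(u^+,u)+\langle u^+,Pu^-\rangle\ge0 .$$
Suppose that $\zeta(u)=-c\,\zeta(u^+)$ for some $c\ge0$. Then $w=u+cu^+$ is non-zero and $\zeta(w)=0$. The three inequalities above give $B(w,w)\ge0$, which contradicts (9).

ii) The same computation applies to $-u$, using $P(-u)\ge q-\xi$. ∎

*Proposition 2:* If $K\lambda_{N-2}<1$, then no limit set contains three pairwise incomparable points.

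*Proof:* We may assume that $\omega$ is not a point. Let $p,p',q\in\omega$, where $p$ and $p'$ are both incomparable with $q$. We allow $p=p'$. Since $p-q=P(s(p)-s(q))$, the vector $s(p)-s(q)$ has entries of both signs, and the same holds for $p'$.

*Step 1: A family of low-energy squares.* Choose $a_n<b_n$ with $a_n\to\infty$, $x(a_n)\to p$ and $x(b_n)\to p'$. On the square $\mathcal Q_n=[a_n,b_n]^2$, put
$$u(a,b)=s(X(a,b))-s(q).$$
By Lemmas 2 and 3,
$$H(X(a,b))\le H(x(a_n))\quad\text{on }\mathcal Q_n.\tag{11}$$
The boundary of $\mathcal Q_n$ consists of two paths from $(a_n,a_n)$ to $(b_n,b_n)$. The path $\partial_n^+$ passes through $(a_n,b_n)$, and the path $\partial_n^-$ passes through $(b_n,a_n)$.

*Step 2: The boundary stays away from zero.* Consider points chosen in the sets $X(\partial_n^+)$ that converge to some $\xi$ along a subsequence $n\to\infty$. By (11), $H(\xi)\le H_\infty=H(q)$. By Lemma 3 and $\dot x\to0$, we have $f(\xi)\ge0$. Every window on $\partial_n^+$ contains $a_n$ or $b_n$, so $\xi\ge p$ or $\xi\ge p'$. Hence $s(\xi)-s(q)$ has a positive entry, and it lies in $\mathcal O$ by Lemma 4.

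In the same way, limits taken along $\partial_n^-$ satisfy $s(q)-s(\xi)\in\mathcal O$. Since $\mathcal X$ is compact, $\mathcal O$ is open and $\zeta\ne0$ on $\mathcal O$, there is $\rho>0$ such that, for all large $n$,
$$\pm u\in\mathcal O\quad\text{and}\quad|\zeta(u)|\ge\rho\qquad\text{on }\partial_n^\pm.\tag{12}$$

*Step 3: The winding number.* The corner $(a_n,a_n)$ belongs to both paths. By Step 2, both $s(p)-s(q)$ and its opposite lie in $\mathcal O$. For every incomparable pair in $\omega$, we can therefore define
$$\sigma(p,q)=\vartheta\big(s(p)-s(q)\big)-\vartheta\big(s(q)-s(p)\big).$$
This is an odd multiple of $\pi$, so it is non-zero. Clearly $\sigma(q,p)=-\sigma(p,q)$.

By (12), $\vartheta(u)$ is a continuous argument of $\zeta(u)$ along $\partial_n^+$, and $\vartheta(-u)+\pi$ is one along $\partial_n^-$. Traverse $\partial_n^+$ forward and then $\partial_n^-$ backward. The total change of argument is the value of $\vartheta(u)-\vartheta(-u)$ at $(b_n,b_n)$ minus its value at $(a_n,a_n)$. The function $u\mapsto\vartheta(u)-\vartheta(-u)$ is locally constant on $\mathcal O\cap(-\mathcal O)$. For large $n$, the total change thus equals $\sigma(p',q)-\sigma(p,q)$.

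*Step 4: The winding number vanishes.* Suppose that $\sigma(p',q)\ne\sigma(p,q)$. For large $n$, the loop $\zeta(u(\partial\mathcal Q_n))$ winds around $0$ and avoids the open disc of radius $\rho$. Hence $\zeta(u(\mathcal Q_n))$ contains that disc.

Let $x\in\mathcal X$ satisfy $|\zeta(s(x)-s(q))|<\rho$. There is $(a,b)\in\mathcal Q_n$ with $\zeta(s(X(a,b)))=\zeta(s(x))$. By (10) and (11),
$$H(x)\le H(x(a_n))+\tfrac1{2\delta}\|f(x)\|^2 .$$
Letting $n\to\infty$ gives (5). By Lemma 2, $\omega=\{q\}$, a contradiction. Thus $\sigma(p,q)$ does not depend on its first argument.

*Step 5: Conclusion.* If $p_1,p_2,p_3\in\omega$ were pairwise incomparable, then Step 4 and antisymmetry would give
$$\sigma(p_1,p_2)=\sigma(p_3,p_2)=-\sigma(p_2,p_3)=-\sigma(p_1,p_3)=\sigma(p_3,p_1)=\sigma(p_2,p_1)=-\sigma(p_1,p_2).$$
This is impossible because $\sigma$ does not vanish. ∎

*Proof of Theorem 1:* Suppose that $\omega$ is not a point. By Proposition 1, it contains an incomparable pair $p,q$. The set of points of $\omega$ that are incomparable with $p$ is relatively open and contains $q$. By Proposition 1 again, this set contains an incomparable pair. Together with $p$, that pair contradicts Proposition 2. ∎

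*Remark 1 (Comparison with Linearization):* If $s$ is $C^1$ and $s'>0$, then $K\lambda_{N-2}<1$ leaves at most one neutral direction at each equilibrium (see Section V). In that case, convergence also follows from the criterion of Hale and Raugel [13]. Theorem 1 removes both assumptions. Without the first there may be no linearization, and without the second the Jacobian can be reducible and have two neutral directions.

*Remark 2 (Heterogeneous Networks):* The proof uses neither that the agents share a signal nor that the weights equal $0$ or $1$. It applies unchanged to connected graphs with symmetric non-negative weights and with individual non-decreasing $K$-Lipschitz signals $s_i:[-1,1]\to[-1,1]$.

*Corollary 1:* Under Standing Assumptions 1 and 2:

i) If $K\lambda_{N-1}<1$, every trajectory converges to some $c\mathbf 1$ with $s(c)=c$.

ii) If $A$ has at most two positive eigenvalues, every trajectory converges, whatever the value of $K$.

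*Proof:* For i), all equilibria have this form by [1, Theorem 3], and Theorem 1 applies. For ii), $P$ is similar to $D^{-1/2}AD^{-1/2}$, which is congruent to $A$. Hence $\lambda_{N-2}\le0$. ∎

*Example 1 (Clustering with Guaranteed Convergence):* The five-agent line graph of [1, Example 1] has $\lambda_{N-1}=1/\sqrt2$ and $\lambda_{N-2}=0$.

Now join two cliques of size $m\ge3$ by one edge. Then $A$ has the eigenvalue $-1$ on a subspace of dimension $2m-4$. Its four remaining eigenvalues are those of
$$\begin{pmatrix}\pm1&m-1\\1&m-2\end{pmatrix}.$$
Both determinants are negative, so $A$ has exactly two positive eigenvalues.

These graphs support clustered equilibria for suitable signals [1, Proposition 4]. By Corollary 1, all their trajectories converge for every admissible signal, however steep.

## V. Dimension of Limit Sets Beyond the Threshold

With more supercritical eigenvalues, the spectrum still limits how large a limit set can be. We prove this for regular signals, using a local argument in the spirit of [13], [14] and the eigenvalue comparison of [1], [3].

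*Theorem 2 (Dimension Bound):* Under Standing Assumption 1, let $s$ be $C^1$ with $0<s'\le K$. If at most $k\ge2$ eigenvalues are supercritical, then every limit set has topological dimension at most $k-2$.

*Proof:* Assume that $\omega$ is not a point, and extend $s$ to a $C^1$ function on $\mathbb R$. Fix $q\in\omega$ and put $M=\operatorname{diag}(s'(q))$. The Jacobian $J=PM-I$ is similar to $\Theta-I$, where
$$\Theta=M^{1/2}D^{-1/2}AD^{-1/2}M^{1/2}.$$
By Ostrowski's theorem [18, Theorem 4.5.9], the ordered eigenvalues of $\Theta$ are $\theta_i\lambda_i$ with $\theta_i\in(0,K]$. At most $k$ of them are at least $1$. The largest is simple, because $\Theta$ is non-negative and irreducible. Hence $\kappa:=\dim\ker J\le k-1$. Also $\kappa\ge1$, since $q$ is not an isolated equilibrium.

Let $E$ be the projection onto the range of $J$ along $\ker J$. By the inverse function theorem,
$$x\mapsto\big(Ef(x),\,(I-E)(x-q)\big)$$
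is a bi-Lipschitz chart from a neighborhood of $q$ onto a product of open balls. All equilibria in this neighborhood lie in the $\kappa$-dimensional slice $\mathcal M=\{Ef=0\}$.

Suppose that $\omega$ contains a neighborhood in $\mathcal M$ of some point $q'$. For $x\in\mathcal X$ near $q'$, setting the first chart coordinate to zero gives a point $p\in\omega$ with $\|x-p\|\le c\|f(x)\|$, where $c$ is a constant. Applying (2) at $p$ yields
$$H(x)-H_\infty\le(K+K^2/2)\,\|x-p\|^2 .$$
So (5) holds at $q'$, and the trajectory converges, a contradiction.

Thus $\omega\cap\mathcal M$ has empty interior in $\mathcal M$. A subset of $\mathbb R^\kappa$ with empty interior has dimension at most $\kappa-1$ [19, Theorem IV 3]. Since $q$ was arbitrary and dimension is a local property, $\dim\omega\le k-2$. ∎

## VI. Sharpness: Emergence of Perpetual Drift

*Theorem 3 (Limit Sets at the Threshold):* Let $K>1$, $\varepsilon>0$ and $k\ge3$, and let $\mathcal C\subset\mathbb R^{k-2}$ be non-empty, compact and connected. There exist a graph satisfying Standing Assumption 1 and an odd $C^\infty$ signal with $0<s'\le K$ such that
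$$K\lambda_{N-k}<1<K\lambda_{N-k+1}=\dots=K\lambda_{N-1}<1+\varepsilon,\tag{13}$$
and the limit set of some trajectory of (1) is the image of $\mathcal C$ under an injective affine map.

We first build a small system with signed weights and individual signals. We then embed it in (1) while controlling the spectrum.

### A. A Signed System Driven by Clock Agents

Put $n=k-2$ and $m=6n+1$. We use $m$ indices, divided into a *clock group* $\mathcal I_0=\{0,\dots,2n\}$ and $n$ *moving groups*
$$\mathcal I_j=\{(j,e,e'):\ e,e'=\pm1\},\qquad 1\le j\le n .$$
Let $\Pi$ be the matrix that replaces each entry of a vector by the average over its group. Let $\chi_j$ and $\chi_{n+j}$ be the vectors supported on $\mathcal I_j$ with respective values $e$ and $e'$ at $(j,e,e')$. For $1\le l\le2n$, let $\psi_l=\mathbf 1_{\{l\}}-\mathbf 1_{\{0\}}$, which is supported on $\mathcal I_0$. Define
$$C=\sum_{l=1}^{2n}\big(\chi_l\psi_l^\top+\psi_l\chi_l^\top\big).$$
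Then $C\Pi=\Pi C=0$, and the entries of $C$ have modulus at most $2$.

Choose rational numbers $0<\nu<1/K<\lambda<1$ and $\mu>0$ with
$$K\lambda<1+\varepsilon,\qquad\mu\|C\|_2<1/K,\qquad\lambda-\nu+2\mu<(1-\nu)/m,\tag{14}$$
where $\|C\|_2$ is the Euclidean operator norm. This is possible by taking $\nu$ and $\lambda$ close to $1/K$ and $\mu$ small. Set
$$W=\lambda\Pi+\mu C .$$
Then $W\mathbf 1=\lambda\mathbf 1$. The eigenvalue $\lambda$ of $W$ has multiplicity $n+1=k-1$, and all its other eigenvalues have modulus less than $1/K$.

*Lemma 5:* For every $\varrho>0$, there are $c>0$ and $C^\infty$ functions $h_i$, supported in $(-\varrho,\varrho)$ and satisfying $|h_i'|\le\varrho$, such that the system
$$\dot\xi=\lambda^{-1}W\eta-\xi,\qquad\eta_i=\xi_i+h_i(\xi_i),\tag{15}$$
has a forward solution in $(-\varrho,\varrho)^m$ with limit set $\big\{\sum_{j=1}^n z_j\mathbf 1_{\mathcal I_j}:\ z\in c\,\mathcal C\big\}$.

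*Proof:* See the Appendix. ∎

The idea is that a clock agent moves strictly monotonically, so its signal can encode a prescribed function of time. Differences between the clock signals then steer the moving groups.

### B. Realization on an Unweighted Graph

We remove the signs by a two-fold lifting, as in [20]. To remove the weights, we use the following consequence of Friedman's theorem.

*Lemma 6 (Friedman [21]):* For every even $b\ge4$ and all sufficiently large $N_0$, there is a simple $b$-regular graph on $N_0$ vertices whose adjacency matrix has Euclidean norm at most $2\sqrt b$ on the zero-sum vectors.

*Proof of Theorem 3:*

*Step 1: Positive weights.* Let $U=\nu\Pi+(1-\nu)\mathbf 1\mathbf 1^\top/m$. This matrix is symmetric and stochastic, with second-largest eigenvalue $\nu$. By (14), $U_{ij}>|W_{ij}|$ for all $i,j$.

Take distinct rationals $\beta_i\in(0,2)$, put $T=\operatorname{diag}(\beta)$, and define
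$$\widehat W=T^{-1}WT^{-1},\qquad\widehat U=U+T^{-2}-I .$$
The row sums of $\widehat U$ are $\beta_i^{-2}$. We choose the $\beta_i$ so close to $1$ that $\widehat U_{ij}>|\widehat W_{ij}|$ for all $i,j$, and that the second-largest eigenvalue of the stochastic matrix $T^2\widehat U$ is less than $1/K$. Then
$$F=\frac12\begin{pmatrix}\widehat U+\widehat W&\widehat U-\widehat W\\ \widehat U-\widehat W&\widehat U+\widehat W\end{pmatrix}$$
is symmetric, with positive rational entries.

Let $Q$ be obtained by dividing each row of $F$ by its sum. It acts as $T^2\widehat U$ on vectors $(w,w)$, and as $TWT^{-1}$ on vectors $(w,-w)$. Its eigenvalues that are at least $1/K$ are therefore $1$, which is simple, and $\lambda$, with multiplicity $k-1$.

*Step 2: A common signal.* Put $c_0=\lambda/4$. Choose $0<\varrho<\min(1,K\lambda-1)$ so small that the intervals $\beta_i[c_0-\varrho,c_0+\varrho]$ are disjoint and contained in $(0,\lambda/2)$. Apply Lemma 5 with this $\varrho$.

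Let $s_0:[-1,1]\to[-1,1]$ be smooth and odd, with $0<s_0'\le1/\lambda$ and $s_0(r)=r/\lambda$ for $|r|\le\lambda/2$. Define
$$s(r)=s_0(r)+\frac1\lambda\sum_i\beta_i\,h_i\Big(\frac r{\beta_i}-c_0\Big)\qquad\text{for }r\ge0,$$
and extend $s$ as an odd function. On the $i$-th interval, $s'=(1+h_i')/\lambda\in(0,K]$. Outside these intervals and their reflections, $s=s_0$. So $s$ is a signal of the required kind.

For $w(t)=T(c_0\mathbf 1+\xi(t))$, we have $s(w)=\lambda^{-1}T(c_0\mathbf 1+\eta)$. Using $W\mathbf 1=\lambda\mathbf 1$ and (15),
$$TWT^{-1}s(w)-w=T(\lambda^{-1}W\eta-\xi)=\dot w .$$
Since $s$ is odd, $(w,-w)$ solves $\dot x=Qs(x)-x$.

*Step 3: Unit weights.* Take a large integer $L$ such that every $b_{ij}=LF_{ij}$ is an even integer at least $4$. For a common large $N_0$, let $A_{ij}=A_{ji}$ be the adjacency matrix given by Lemma 6 with $b=b_{ij}$. The block matrix $A=(A_{ij})$ is symmetric, with entries in $\{0,1\}$ and zero diagonal. It defines a simple graph on $N=2mN_0$ vertices, in which the vertices of block $i$ have degree $L\sum_jF_{ij}$.

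On vectors that are constant on each block, $P$ acts as $Q$. The complementary space of vectors with zero sum on each block is also invariant. On that space, $P$ has norm $O(L^{-1/2})$, uniformly in $N_0$. For large $L$ this norm is less than $1/K$, which proves (13). The eigenvalue $1$ is simple, so the graph is connected.

Repeating each entry of $(w,-w)$ over its block gives a trajectory of (1). Its limit set is an injective affine image of $\mathcal C$. ∎

*Remark 3 (Meaning of Sharpness):* With $k=3$ and $\mathcal C=[0,1]$, we obtain a non-convergent trajectory with $K\lambda_{N-3}<1$ and $K\lambda_{N-2}<1+\varepsilon$. With $\mathcal C=[0,1]^{k-2}$, the bound of Theorem 2 is attained. For $K\le1$, the hypothesis of Theorem 1 always holds, so no value of the gain is omitted. This is sharpness over the class of graphs. We do not claim that every graph with $K\lambda_{N-2}>1$ admits drift.

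*Remark 4 (Smoothness Does Not Suffice):* Lemma 3 of [1] asserts that all trajectories converge whenever the signal is strictly increasing and $C^1$. Theorem 3 shows that a further hypothesis is needed, and Theorem 1 supplies one. This does not affect the synchronization threshold of [1], nor the generic convergence results of [8].

*Remark 5 (Cooperation Is Needed):* For $n=1$ and small $\varrho$, system (15) has seven agents, symmetric signed weights and increasing $K$-Lipschitz signals $(r+h_i(r))/\lambda$. Only two eigenvalues of $W$ reach $1/K$, yet a trajectory can fail to converge. The extension in Remark 2 therefore fails for signed weights.

## VII. Conclusion

On connected undirected graphs with non-decreasing Lipschitz signals, the second-largest eigenvalue controls whether agents can disagree at equilibrium. We have shown that the third-largest gives the corresponding guarantee for coming to rest: all trajectories converge when $K\lambda_{N-2}<1$, and suitable graphs admit perpetual drift arbitrarily close to this threshold. For $C^1$ signals with positive derivative, the largest possible dimension of a limit set with $k\ge3$ supercritical eigenvalues is exactly $k-2$.

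Two questions remain. We have not decided the boundary case $K\lambda_{N-2}=1$, where the strict inequality behind (10) is lost. We also do not know whether the dimension bound extends to all non-decreasing Lipschitz signals when $k\ge3$.

## Appendix: Proof of Lemma 5

We prescribe the solution first and then read the clock functions from it. All identities below are required only for large $t$. System (15) reads
$$\dot\xi+\xi=\Pi\eta+\tfrac\mu\lambda C\eta.\tag{16}$$

Suppose that $h$ is smooth near $0$, with $h(0)=h'(0)=0$. Multiplying $h$ by a fixed smooth cutoff rescaled to width $r$ gives a function with derivative $O(r)$. For small $r$, this function agrees with $h$ near $0$, is supported in $(-\varrho,\varrho)$, and has derivative bounded by $\varrho$. We call it a *truncation* of $h$.

Fix a truncation $\bar h$ of $r\mapsto r^2/2$, and $r_0\in(0,\varrho)$ such that $\bar h(r)=r^2/2$ for $|r|\le r_0$. On the moving groups, set $h_{(j,e,e')}=ee'\,\bar h$. Choose $c>0$ with $c\,\mathcal C\subset[-r_0/2,r_0/2]^n$.

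*Step 1: A curve accumulating on $c\,\mathcal C$.* Since $c\,\mathcal C$ is connected, any two of its points are joined by finite chains in it with arbitrarily small steps. Concatenate chains through finer and finer finite nets. This gives points $p_i\in c\,\mathcal C$ with $p_{i+1}-p_i\to0$, whose set of cluster points is $c\,\mathcal C$.

Let $\varphi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Put
$$g(\theta)=p_i+\varphi(\theta-i)(p_{i+1}-p_i)\qquad\text{for }\theta\in[i,i+1].$$
The curve $g$ is smooth and stays in $[-r_0/2,r_0/2]^n$. Each of its derivatives is bounded, and its limit set is $c\,\mathcal C$.

*Step 2: The moving groups.* For $1\le j\le n$, define
$$z_j=g_j(\log t),\qquad\alpha_j=t^{-1/2},\qquad\alpha_{n+j}=t^{-1/2}g_j'(\log t),$$
$$\xi_{(j,e,e')}=z_j+e\,\alpha_j+e'\alpha_{n+j}.$$
For large $t$ these entries lie in $[-r_0,r_0]$, so $\eta_{(j,e,e')}=\xi_{(j,e,e')}+ee'\xi_{(j,e,e')}^2/2$. Summing over the signs shows that the average of $\eta$ over $\mathcal I_j$ is $z_j+\alpha_j\alpha_{n+j}$, and that
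$$\chi_j^\top\eta=4(\alpha_j+z_j\alpha_{n+j}),\qquad\chi_{n+j}^\top\eta=4(\alpha_{n+j}+z_j\alpha_j).\tag{17}$$
Hence (16) holds on the moving groups provided that
$$\dot z_j=\alpha_j\alpha_{n+j}\quad(1\le j\le n),\qquad\dot\alpha_l+\alpha_l=\tfrac\mu\lambda(\eta_l-\eta_0)\quad(1\le l\le2n).$$
The first equations hold by construction. We satisfy the second by prescribing the clock outputs
$$\eta_0=\tau:=1/\log t,\qquad\eta_l=\tau+\tfrac\lambda\mu(\dot\alpha_l+\alpha_l).$$

*Step 3: The clock states.* Let $\mathcal R$ be the space of smooth functions $r$ with $r^{(p)}(t)=O(t^{-1/2-p})$ for all $p\ge0$. It contains $\dot\tau$ and every $\alpha_l$. It is closed under differentiation and under multiplication by $z_j$. By (17), the right-hand side of (16) at each $l\in\mathcal I_0$ is therefore a known function in $\tau+\mathcal R$.

Let $\xi_l$ be any solution of this scalar linear equation. Then $r_l=\xi_l-\tau$ satisfies $\dot r_l+r_l\in\mathcal R$. Differentiating $p$ times and using variation of constants gives
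$$r_l^{(p)}(t)=O(e^{-t})+\int_{t_0}^te^{-(t-t')}\,O\big((t')^{-1/2-p}\big)\,dt'=O(t^{-1/2-p}).$$
Thus $r_l\in\mathcal R$, and also $\eta_l-\xi_l\in\mathcal R$.

*Step 4: The clock functions.* In the variable $\theta=\log t$, every element of $\mathcal R$ is $O(e^{-\theta/2})$, together with all its derivatives. Hence
$$\phi_l:=\frac{d\xi_l}{d\theta}=-\theta^{-2}+O(e^{-\theta/2})$$
is eventually negative. All its derivatives are bounded, and $1/\phi_l=O(\theta^2)$. In particular, $\xi_l$ eventually decreases strictly to $0$.

We can therefore define $h_l$ on a right neighborhood of $0$ by
$$h_l(\xi_l(t))=\eta_l(t)-\xi_l(t),$$
and set $h_l=0$ on $(-\infty,0]$. For every $p\ge0$,
$$h_l^{(p)}(\xi_l)=\Big(\frac1{\phi_l}\frac d{d\theta}\Big)^p(\eta_l-\xi_l)=O\big(\theta^{4p}e^{-\theta/2}\big)\longrightarrow0 .$$
So $h_l$ is $C^\infty$ near $0$, and it vanishes there with all its derivatives. Replacing it by a truncation changes nothing for large $t$, since $\xi_l\to0$.

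Now $\xi$ solves (15) for all large $t$ and stays in $(-\varrho,\varrho)^m$. The clock states and the $\alpha_l$ tend to zero, while $z$ has limit set $c\,\mathcal C$. Shifting the origin of time completes the proof. ∎
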